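# A Predicate-by-Predicate Comparison of First-Order and Second-Order Complex Event Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Languages for Complex Event Recognition correlate events through variables. A variable binds one event in the logic FO-CEL and a set of events in the logic SO-CEL. Grez, Riveros, Ugarte and Vansummeren compared the two by arity: they coincide for unary predicates, SO-CEL is stronger for binary ones, and they are incomparable in general. Their separations concern two particular predicates, and they allow the simulating formula only Boolean combinations of that predicate.

For the core operators and predicates of any arity, we determine exactly when each logic can simulate the other if the simulating formula may choose its own predicates. SO-CEL over universal extensions translates into FO-CEL if and only if every predicate has finite *breadth*. FO-CEL translates into SO-CEL with arbitrary set predicates if and only if every predicate has finite *rank*. Both invariants are combinatorial, and the rank is exactly the nesting depth of iteration needed for a canonical pattern. It follows that no set predicates at all let SO-CEL simulate the filter $x=y+z$. For linear predicates over the rationals, the rank is at most one or infinite, and it is decidable which.

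## 1 Introduction

Complex Event Recognition (CER) is the task of finding patterns in a stream of events. Patterns are built by sequencing, disjunction and iteration, and filters compare the data of the matched events. Since an iteration matches unboundedly many events, a language designer has to decide what its variables denote. In FO-CEL [9] a variable denotes one event, and a filter inside an iteration can mention variables bound outside it. In SO-CEL [10, 11] a variable denotes a set of events, and a filter sees only what its own subformula has matched.

Grez, Riveros, Ugarte and Vansummeren [10, 11] compared $\text{FO-CEL}(\mathcal P)$ with $\text{SO-CEL}(\mathcal P^{SO})$. Here $\mathcal P$ is a set of predicates on events, and $\mathcal P^{SO}$ lifts them to sets by universal quantification. They proved that the two logics are equally expressive if $\mathcal P$ is unary, and that the second contains the first if $\mathcal P$ is binary and closed under complement. They also showed that FO-CEL fails to contain SO-CEL for the Boolean closure of $x=y$, and that SO-CEL fails to contain FO-CEL for the Boolean closure of $x=y+z$.

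Two questions remain. Which predicates cause a separation? And is a separation due to the kind of variables, or would a richer supply of predicates remove it? The second question matters because both logics are meant to be extended with application-specific predicates. We answer both questions for the core operators, and obtain the following results.

- SO-CEL over $\mathcal P^{SO}$ can be translated into FO-CEL, with some choice of predicates, if and only if each member of $\mathcal P$ has finite *breadth*. Predicates first-order definable from $\mathcal P$ then suffice. This gives a converse to the unary theorem of [10]: if $\mathcal P$ is closed under first-order definitions with constants, the two logics coincide only when every predicate is a Boolean combination of unary ones. (Section 4.)
- FO-CEL over $\mathcal P$ can be translated into SO-CEL with arbitrary set predicates if and only if each member of $\mathcal P$ has finite *rank*. The translation can always preserve the nesting depth of iteration if and only if all ranks are at most one. (Section 5.)
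- The predicate $x=y+z$ has infinite rank. Thus both separations of [10] survive any addition of predicates to the simulating logic. Linear predicates over $\mathbb Q$ have rank at most one or infinite, and the two cases can be told apart by an algorithm. Among general predicates there is a third behaviour, where translations exist but need unbounded depth. (Section 6.)

Section 2 presents the ideas on examples, and Section 3 defines the logics. The proofs are in the appendix.

**Related Work.** The closest work is [10] and its conference version [11]. Later work on these logics treats evaluation with unary filters [3], hierarchical joins [13] and aggregation over bags [2]. We know of no classification of the predicates that admit either translation. For other languages on data words, Praveen and Srivathsan [14] prove a hierarchy for nested iterated bindings, and Schechner and Peterfreund [15] bound the information that consecutive iterations of a GQL pattern can share.

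Several of our tools are borrowed. For binary relations, breadth is the size of a largest contranominal scale, and its link with small generating sets is known in formal concept analysis [1]. The lower bound in Section 4 is a fooling-set argument [7], and Corollary 2 uses the finite-index criterion for monadic decomposability [16]. The descent through subexpressions in Theorem 3 follows the style of star-height proofs [6, 14]. Our use of Gallai's theorem adapts the multiparty lower bound of Chandra, Furst and Lipton [4].

## 2 What Crosses an Iteration?

Consider a stream of bids $B$ and asks $A$, each carrying a price. The SO-CEL formula
$$(B+\,;\,A+)\ \mathtt{FILTER}\ B<A$$
requires every matched bid to be lower than every matched ask. FO-CEL can express it by singling out the highest bid and comparing all other events with that one. A small sample of the match certifies the whole filter. If we replace $<$ by $\neq$, no bounded sample describes which prices occur on which side. Breadth separates these two cases.

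Now consider an invoice $R$ followed by pairs of payments $S,T$, where each pair adds up to the invoiced amount. This is the separating formula of [10]:
$$R\ \mathtt{AS}\ x\,;\,\big((S\ \mathtt{AS}\ y\,;\,T\ \mathtt{AS}\ z)\ \mathtt{FILTER}\ x=y+z\big)+ .$$
An SO-CEL filter inside the iteration sees the pair but not $x$. A filter outside sees $x$ but has lost the pairing.

The two filters can still cooperate. The inner one can mark each event with one of finitely many colours, and the outer one can check the colours against $x$. A formula can also group many pairs into one round of an iteration, so that the round learns more about $x$. Rank measures how many levels of such grouping are needed. For addition, no finite number is enough.

## 3 The Two Complex Event Logics

**Events and languages.** Let $\mathbb E$ be the infinite set of events. Each event has a type from a finite schema. An *FO predicate* is a relation $P\subseteq\mathbb E^k$, and an *SO predicate* is a relation on sets of events. The *universal extension* $P^{SO}$ holds of $(X_1,\dots,X_k)$ when the *box* $X_1\times\dots\times X_k$ is contained in $P$.

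In [10], two formulas are equivalent if they output the same sets of positions on every stream and at every time. Both logics skip unmatched events and never inspect them. By structural induction, each formula $\varphi$ therefore has a language $L(\varphi)\subseteq\mathbb E^+$ with the following property: $\{i_1<\dots<i_r\}$ is output on $S$ at time $n$ exactly when $i_r=n$ and $S[i_1]\cdots S[i_r]\in L(\varphi)$. Equivalence is equality of these languages, and we define them directly.

**SO-CEL.** Formulas are generated by
$$\varphi:=R\mid\varphi\ \mathtt{IN}\ A\mid\varphi[A\to B]\mid\varphi\ \mathtt{FILTER}\ Q(A_1,\dots,A_k)\mid\varphi\ \mathtt{OR}\ \varphi\mid\varphi\,;\varphi\mid\varphi+ ,$$
where $R$ is a type, $A,B,A_i$ are labels and $Q$ is an SO predicate. A formula defines a set of words whose events carry sets of labels.

The atom $R$ gives one event of type $R$, labelled $R$. The operator $\mathtt{IN}\ A$ adds $A$ to every event, and $[A\to B]$ replaces $A$ by $B$. A filter keeps the words $w$ with $(w(A_1),\dots,w(A_k))\in Q$, where $w(A)$ is the set of events labelled $A$. The last three operators are union, concatenation and Kleene plus. Erasing the labels gives $L(\varphi)$.

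**FO-CEL.** As in [9, 10], we consider well-formed formulas, whose filters refer to events bound by the formula. We write them in disjunctive normal form. A *formula* is a possibly empty disjunction of *terms*
$$\tau=(\alpha_1;\dots;\alpha_n)\ \mathtt{FILTER}\ F\qquad(n\ge1).$$
Each *factor* $\alpha_i$ is an atom $R\ \mathtt{AS}\ x$ or an iteration $\rho+$ of a formula. The filter $F$ is a finite conjunction of *conditions* $P(x_1,\dots,x_k)$.

The atoms among the factors have distinct variables. The term $\tau$ *binds* these variables, and their scope is all of $\tau$, including its iterations. Bound variables are renamed apart. For an assignment $\nu$ of events to the free variables,
$$L_\nu(\tau)=\bigcup_\mu L_\mu(\alpha_1)\cdots L_\mu(\alpha_n),$$
where $\mu$ ranges over the extensions of $\nu$ to the variables bound by $\tau$ that satisfy $F$. Here $L_\mu(R\ \mathtt{AS}\ x)$ is $\{\mu(x)\}$ if $\mu(x)$ has type $R$ and is empty otherwise. Also $L_\mu(\rho+)=L_\mu(\rho)^+$, and disjunction is union. A *query* is a formula without free variables.

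**Comparing the logics.** We write $\text{FO-CEL}(\mathcal P)$ and $\text{SO-CEL}(\mathcal Q)$ for the queries and formulas over the given predicates, and "all" when every predicate is allowed. Inclusions between logics are meant up to equivalence. The *depth* of a formula is the nesting depth of $+$. We abbreviate a disjunction over all types by $\mathtt{ANY}$.

## 4 From SO Variables to FO Variables

When can a filter on sets be checked through a bounded number of single events? The predicate $x\ne y$ suggests an obstruction. Suitably generalized, it is the only one.

A *co-matching of size $t$* in $P\subseteq\mathbb E^k$ consists of two positions $i\neq j$, events $a_1,\dots,a_t,b_1,\dots,b_t$, and a set $Z_l\subseteq\mathbb E$ for each other position $l$. We require that the box with side $\{a_r\}$ at $i$, side $\{b_s\}$ at $j$ and sides $Z_l$ elsewhere is contained in $P$ if and only if $r\ne s$. The *breadth* of $P$ is the supremum of the sizes of its co-matchings, and $0$ if it has none.

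Let $\mathrm{Def}(\mathcal P)$ be the set of predicates definable from $\mathcal P$ by first-order formulas over $\mathbb E$, with constants and without built-in equality.

**Theorem 1.** *For every set $\mathcal P$ of FO predicates, the following are equivalent.*

1. *Every $P\in\mathcal P$ has finite breadth.*
2. $\text{SO-CEL}(\mathcal P^{SO})\subseteq\text{FO-CEL}(\mathrm{Def}(\mathcal P))$.
3. $\text{SO-CEL}(\mathcal P^{SO})\subseteq\text{FO-CEL}(\text{all})$.

For example, an inequality $f_1(x_1)+\dots+f_k(x_k)\le0$, or its strict version, has breadth at most one. Indeed, once the $Z_l$ are fixed, the sets of events $a$ compatible with the various $b$ form a chain. The breadth of a conjunction is at most the sum of the breadths, because the indices of a co-matching can be sorted by a conjunct that fails. So every finite system of linear equations and inequalities has finite breadth. On the other hand, $x\neq y$ and $x\neq y+z$ have infinite breadth: take $a_r=b_r=r$, and $z=0$.

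The theorem also shows how far the unary equivalence of [10] extends.

**Corollary 2.** *Let $\mathcal P=\mathrm{Def}(\mathcal P)$. Then $\text{FO-CEL}(\mathcal P)$ and $\text{SO-CEL}(\mathcal P^{SO})$ are equally expressive if and only if every $P\in\mathcal P$ is a Boolean combination of unary predicates.*

## 5 From FO Variables to SO Variables

The difficulty in the other direction is a condition that has some arguments bound outside an iteration and some inside. We first turn the colouring idea of Section 2 into an invariant, and then relate it to formulas.

### 5.1 The Rank of a Predicate

An *$m$-graph* $G$ has a finite nonempty vertex set $V_G\subseteq\mathbb E$ and a set of edges $E_G\subseteq V_G^m$. For nonempty $U\subseteq V_G$, the induced subgraph is $G[U]=(U,E_G\cap U^m)$.

A *colouring* of a family $\mathcal G$ of $m$-graphs consists of one finite set $C$ and a map $\chi_G:V_G\to C$ for each $G\in\mathcal G$. A nonempty set $U\subseteq V_G$ is *ambiguous in $G$* if some *witness* $G'\in\mathcal G$ satisfies
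$$U\subseteq V_{G'},\qquad \chi_G|_U=\chi_{G'}|_U,\qquad E_{G[U]}\not\subseteq E_{G'} .$$
In words, the colours on $U$ do not guarantee the edges on $U$. The *residue* of the colouring is the family of all $G[U]$ such that $U$ is ambiguous in $G$.

The *rank* of $\mathcal G$ is the least $h$ for which there are families $\mathcal G=\mathcal G_0,\mathcal G_1,\dots,\mathcal G_h$ such that each is a residue of the previous one and no member of $\mathcal G_h$ has an edge. If there is no such $h$, the rank is infinite.

A *split* of $P\subseteq\mathbb E^k$ is a set $I\subseteq\{1,\dots,k\}$ of *outer* positions. The remaining $m$ positions are *inner*. We write $P(\bar a;\bar b)$ with the outer arguments first. The *slices* of the split are the $m$-graphs
$$P[\bar a,V]=\big(V,\{\bar b\in V^m\mid P(\bar a;\bar b)\}\big),$$
for all $\bar a$ and all finite nonempty $V$. Let $\mathrm{rank}_I(P)$ be the rank of this family, and let $\mathrm{rank}(P)$ be the maximum over all $I$.

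A split is *proper* if it has both outer and inner positions. Other splits have rank at most one. If $I=\emptyset$, no set is ambiguous. If $m=0$, colour every vertex by the truth value of $P(\bar a)$.

### 5.2 Rank versus Depth

Each proper split, with $p$ outer positions, has a canonical query of depth one:
$$\iota_{P,I}=\mathtt{ANY\ AS}\ x_1;\dots;\mathtt{ANY\ AS}\ x_p;\big((\mathtt{ANY\ AS}\ y_1;\dots;\mathtt{ANY\ AS}\ y_m)\ \mathtt{FILTER}\ P(\bar x;\bar y)\big)+ .$$
Its language consists of the words $\bar a\,\bar b_1\cdots\bar b_n$ with $n\ge1$ and $P(\bar a;\bar b_i)$ for all $i$.

**Theorem 3.** *Let $I$ be a proper split of an FO predicate $P$. The least depth of a formula of $\text{SO-CEL}(\text{all})$ equivalent to $\iota_{P,I}$ is $\mathrm{rank}_I(P)$. If this rank is infinite, there is no equivalent formula.*

General queries combine many conditions, whose variables may be bound at many different levels. The next theorem says that the canonical queries are nevertheless the only obstacle.

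**Theorem 4.** *Let $\mathcal P$ be any set of FO predicates. Then $\text{FO-CEL}(\mathcal P)\subseteq\text{SO-CEL}(\text{all})$ if and only if every $P\in\mathcal P$ has finite rank. Moreover, every query has a translation of no greater depth if and only if every $P\in\mathcal P$ has rank at most one.*

The set predicates used by this translation need not be universal extensions, and we make no claim about the cost of evaluating them.

## 6 On the Rank of Concrete Predicates

How does one compute the rank? Its first level has a simple description.

**Proposition 5.** *A proper split of $P$ has rank at most one if and only if $P(\bar x;\bar y)$ is a Boolean combination of predicates of the forms $P'(\bar y)$ and $P''(\bar x,y_j)$.*

In particular, a ternary predicate has rank at most one exactly when it is a Boolean combination of binary predicates.

Suppose now that attributes take rational values. Call a predicate *linear* if, for each choice of the types of its arguments, it is given by a Boolean combination of linear inequalities with rational coefficients in their attributes. Events may have any finite number of attributes.

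**Theorem 6.**

1. *For each $\bowtie\ \in\{=,\ne,<,\le,>,\ge\}$, the predicate $x\bowtie y+z$ has infinite rank over $\mathbb N$, $\mathbb Z$ and $\mathbb Q$. This holds already for the split with $x$ outer, and also when the types of $x,y,z$ are prescribed.*
2. *Every linear predicate over $\mathbb Q$ has rank at most one or infinite rank, and it is decidable which.*

Hence the invoice pattern of Section 2 has no SO-CEL equivalent, whatever the set predicates. Together with Theorem 1, this shows that all four combinations occur. In the table, the target logic may use any predicates.

| Predicate | Breadth | Rank | SO to FO | FO to SO |
|---|---|---|---|---|
| $x=y$, $\ x<y$ | finite | $1$ | yes | yes |
| $x\ne y$ | $\infty$ | $1$ | no | yes |
| $x=y+z$, $\ x<y+z$ | finite | $\infty$ | yes | no |
| $x\ne y+z$ | $\infty$ | $\infty$ | no | no |

The proof of part 2 writes a ternary linear predicate of finite rank as a Boolean combination of binary *linear* predicates. By the binary theorem of [10], its queries can then be translated using only universal extensions of binary linear predicates.

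Beyond linear arithmetic, the higher levels of the rank are needed.

**Proposition 7.** *There is a set $\mathcal P$ of ternary predicates of rank two such that, for every $h$, some query of depth one in $\text{FO-CEL}(\mathcal P)$ has no equivalent of depth at most $h$ in $\text{SO-CEL}(\text{all})$.*

By Theorem 4, every query over this set has a translation, although none of its predicates is a Boolean combination of binary ones.

## 7 Conclusions

When the simulating formula may choose its predicates, two invariants decide the comparison between the core logics. Breadth decides whether universal filters on sets can be checked with single events. Rank decides whether references across an iteration can be replaced by filters on sets.

We leave open an exact criterion for the second translation when the target is limited to universal extensions. It would also be useful to know how the rank must be modified for conjunction of patterns, or for the bag semantics of [2].

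## A Proofs of Section 4

### A.1 Proof of Theorem 1

The implication $2\Rightarrow3$ is trivial. For $1\Rightarrow2$ we need two lemmas. The first extracts a bounded sample from a box.

**Lemma 8.** *Let $P\subseteq\mathbb E^k$ have finite breadth. There are $d$ and predicates $P_1(x,\bar z),\dots,P_k(x,\bar z)$ in $\mathrm{Def}(\{P\})$, with $|\bar z|=d$, such that the sets $H_i(\bar c)=\{a\mid P_i(a,\bar c)\}$ satisfy the following.*

- *(a) $H_1(\bar c)\times\dots\times H_k(\bar c)\subseteq P$ for all $\bar c$.*
- *(b) If $X_1,\dots,X_k$ are finite and nonempty and $X_1\times\dots\times X_k\subseteq P$, then some $\bar c\in(X_1\cup\dots\cup X_k)^d$ satisfies $X_i\subseteq H_i(\bar c)$ for all $i$.*

*Proof.* Let $t\ge1$ bound the breadth. Given a set at every position other than $i$, let $N_i(\cdots)$ be the set of events $a$ such that putting $\{a\}$ at position $i$ gives a box contained in $P$.

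We claim that any finite nonempty argument $X$ of $N_i$ can be replaced by a nonempty subset of size at most $t$ without changing the value. Fix the other arguments, and take a minimal $Y\subseteq X$ with $N_i(Y)=N_i(X)$. For each $b\in Y$ choose $a_b\in N_i(Y\setminus\{b\})\setminus N_i(Y)$. The pairs $(a_b,b)$, together with the fixed arguments, form a co-matching. So $|Y|\le t$. If $Y$ is empty, add any element of $X$. This does not change the value, since $N_i$ is antitone.

Let $\bar c$ consist of $t$ entries for each pair $i<j$, and let $Y_{ij}$ be the set of these entries. Define successively
$$H_i=N_i(H_1,\dots,H_{i-1},Y_{i,i+1},\dots,Y_{i,k}).$$
These are first-order definitions in $\bar c$ that do not use equality. Property (a) is the case $i=k$.

For (b), define $\hat X_i=N_i(\hat X_1,\dots,\hat X_{i-1},X_{i+1},\dots,X_k)$. Induction on $i$ gives $X_i\subseteq\hat X_i$ and $\hat X_1\times\dots\times\hat X_i\times X_{i+1}\times\dots\times X_k\subseteq P$. In the definition of $\hat X_i$, use the claim to shrink $X_{i+1},\dots,X_k$ one after another. Take the resulting subsets as the $Y_{ij}$, repeating entries if needed. Then $H_i=\hat X_i$ for all $i$. ∎

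The second lemma makes the sample available to the filters. In a *labelled* FO formula, each atom carries a set of labels and attaches it to the event it reads.

**Lemma 9.** *For every labelled formula $\psi$ and every $d$, there is a labelled formula $\psi^d$ over the same predicates that defines the same labelled words under every assignment, and has the following property. For each such word and any $d$ of its positions, some derivation reads these positions by atoms that are factors of the outermost term.*

*Proof.* We use induction on depth. In each term of $\psi$, replace every factor $\rho+$ by the disjunction of all sequences of between $1$ and $2d+1$ items. Each item is a copy of $\rho+$ or of $\rho^d$ with fresh bound variables. Distribute the disjunctions and conjoin the filters to restore the normal form.

Each sequence defines a subset of the words of $\rho+$, and one sequence is $\rho+$ itself. So the words are unchanged. Given a derivation and $d$ positions, use $\rho^d$ for each round that contains a chosen position, and $\rho+$ for each maximal run of other rounds. ∎

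**Proof of $1\Rightarrow2$.** For each $\varphi\in\text{SO-CEL}(\mathcal P^{SO})$ we build a labelled query with the same labelled words. Atoms, disjunction, sequencing and iteration translate directly. The operators $\mathtt{IN}$ and $[A\to B]$ are applied to the label set of every atom.

Consider $\varphi\ \mathtt{FILTER}\ P^{SO}(A_1,\dots,A_k)$. Let $\psi$ translate $\varphi$, and take $d,P_1,\dots,P_k$ from Lemma 8. We form the disjunction of two kinds of queries.

- For each $i$, take $\psi$ and delete, at every depth, the terms that have among their factors an atom labelled $A_i$. This defines the words of $\psi$ with $w(A_i)=\emptyset$, all of which pass the filter.
- For each term $\tau$ of $\psi^d$ and each $d$-tuple $\bar z$ of variables bound by $\tau$, take $\tau$ with extra conditions. Whenever an atom $R\ \mathtt{AS}\ x$ anywhere inside $\tau$ carries $A_i$, add $P_i(x,\bar z)$ to the term that binds $x$.

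By Lemma 8(a), the words of the second kind pass the filter. By Lemmas 8(b) and 9, they include every word of $\psi$ that passes the filter and has all $w(A_i)$ nonempty.

**Proof of $3\Rightarrow1$.** Let $P\in\mathcal P$ have infinite breadth. Suppose that a query $\psi$, with $v$ variables, is equivalent to
$$\big((\mathtt{ANY\ IN}\ A_1;\dots;\mathtt{ANY\ IN}\ A_k)+\big)\ \mathtt{FILTER}\ P^{SO}(A_1,\dots,A_k).$$
For a finite set $V$, expand each term of $\psi$ into a union over the assignments of its bound variables in $V$. This gives a regular expression for $L(\psi)\cap V^+$ of size $O(|V|^v)$, and hence a nondeterministic automaton with $O(|V|^v)$ states. The constant depends only on $\psi$.

Take a co-matching of size $t$. For each $r$, choose a tuple outside $P$ in the box of $(a_r,b_r)$. Shrink each $Z_l$ to the entries of these tuples. The result is still a co-matching, it has nonempty sides, and it uses a set $V$ of at most $kt$ events.

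For a nonempty proper subset $S$ of $\{1,\dots,t\}$, let $w_S$ be the concatenation of all tuples in the box with sides $\{a_r\mid r\in S\}$, $\{b_s\mid s\notin S\}$ and $Z_l$. Then $w_Sw_{S'}\in L(\psi)$ if and only if $S\cup S'\subseteq S\cap S'$, that is, $S=S'$. So accepting runs on the words $w_Sw_S$ have pairwise distinct middle states. This gives $2^t-2=O((kt)^v)$, which fails for large $t$. ∎

### A.2 Proof of Corollary 2

For $P\in\mathcal P$, write $a\approx_i b$ if exchanging $a$ and $b$ at position $i$ never changes the truth value of $P$. The complement of $\approx_i$ and each of its classes belong to $\mathrm{Def}(\mathcal P)=\mathcal P$. Also, $P$ is a union of products of classes.

Suppose that the logics are equally expressive. By Theorem 1, the complement of $\approx_i$ has finite breadth. Representatives of $t$ classes give it a co-matching of size $t$, so there are finitely many classes. Hence $P$ is a Boolean combination of unary predicates.

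Conversely, suppose that every $P\in\mathcal P$ is such a combination. Then each $\approx_i$ has finitely many classes. The events $a_r$ of a co-matching are pairwise inequivalent, so $P$ has finite breadth, and Theorem 1 gives one inclusion. For the other, replace every condition by a disjunction of conjunctions of class tests, and apply the unary theorem of [10]. ∎

## B Proofs of Section 5

### B.1 Preliminaries

**Lemma 10.** *If every member of $\mathcal H$ is an induced subgraph of a member of $\mathcal G$, then $\mathrm{rank}(\mathcal H)\le\mathrm{rank}(\mathcal G)$.*

*Proof.* We use induction on the rank of $\mathcal G$, the cases $0$ and $\infty$ being clear. Take a colouring of $\mathcal G$ whose residue has smaller rank. For each $H\in\mathcal H$, choose a member of $\mathcal G$ that induces it, and restrict its colouring to $H$. A set that is ambiguous in $H$ is ambiguous in the chosen member. So the residue of $\mathcal H$ is a subfamily of the residue of $\mathcal G$. ∎

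We use a leaner notation for SO-CEL with arbitrary predicates. *Set expressions* over a finite set $K$ of *tags* are generated by
$$e:=\kappa\mid e\cup e\mid e\cdot e\mid e^+\mid e\cap Q ,$$
where $\kappa\in K$ and $Q$ is any family of finite subsets of $\mathbb E\times K$. They define words over $\mathbb E\times K$. The tag $\kappa$ defines the letters $(b,\kappa)$ for $b\in\mathbb E$. The *content* of a word is its set of letters, and $e\cap Q$ keeps the words whose content is in $Q$. Erasing the tags gives $L(e)$.

Set expressions and $\text{SO-CEL}(\text{all})$ define the same languages at each depth. Given a formula, assign a different tag to each occurrence of an atom. The labels of an event at any subformula are determined by its tag. So the labelling operators can be dropped, and type tests and filters become conditions on the content. Conversely, translate $\kappa$ as $\mathtt{ANY\ IN}\ A_\kappa$, and each $Q$ as a predicate on the labels $A_\kappa$.

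Say that $e$ *yields* $L$ if $L=L(e\cap Q)$ for some $Q$. Write $\mathrm{ev}(w)$ for the set of events in $w$. We use three closure properties.

- **(Y1)** The languages yielded by $e$ are closed under arbitrary unions, including the empty one. They are also closed under restriction by any condition on $\mathrm{ev}(w)$.
- **(Y2)** If $e$ and $f$ have disjoint tags and yield $L$ and $M$, then $e\cup f$ yields $L\cup M$ and $e\cdot f$ yields $LM$.
- **(Y3)** A single tag yields every subset of $\mathbb E$.

The first and third are immediate. The second holds because the tags separate the part of the content that comes from $e$ from the part that comes from $f$. Whenever we combine expressions, we take copies with disjoint tags.

### B.2 Translating an Iteration

Let $\rho$ be an FO formula. Each condition in $\rho$, at any depth, determines a triple: its predicate, the split whose outer positions are those holding free variables of $\rho$, and the tuple of these variables. Let $(P_j,I_j,\bar x_j)$ for $1\le j\le s$ be the distinct triples, and put
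$$r=\sum_{j}\max\big(\mathrm{rank}_{I_j}(P_j)-1,\,0\big).$$

**Lemma 11.** *Suppose that $r$ is finite and that $e$ yields $L_\nu(\rho)$ for every $\nu$. Then one expression of depth at most $\mathrm{depth}(e)+r+1$ yields $L_\nu(\rho)^+$ for every $\nu$.*

*Proof.* For a pair $p=(\nu,V)$ with $V$ finite and nonempty, let
$$M_p=L_\nu(\rho)^+\cap V^+,\qquad G^j_p=P_j[\nu(\bar x_j),V].$$
In a derivation of a word over $U$, all bound variables take values in $U$, and the free variables occur only in conditions. Therefore:

> $(\ast)$ If, for all $j$, every edge of $G^j_{(\nu',U)}$ is an edge of $G^j_{(\nu,U)}$, then $M_{(\nu',U)}\subseteq M_{(\nu,U)}$.

For a set $\Pi$ of pairs, let $\mathcal G^j_\Pi=\{G^j_p\mid p\in\Pi\}$ and $r(\Pi)=\sum_j\max(\mathrm{rank}(\mathcal G^j_\Pi)-1,0)$. We prove by induction on $r(\Pi)$ that one expression of depth at most $\mathrm{depth}(e)+r(\Pi)+1$ yields $M_p$ for all $p\in\Pi$. The lemma follows by taking all pairs and applying (Y1) to $L_\nu(\rho)^+=\bigcup_VM_{(\nu,V)}$.

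*Colours.* Colour each $\mathcal G^j_\Pi$ so that its residue has smaller rank, or arbitrarily if its rank is $0$. For $p=(\nu,V)\in\Pi$, let $\chi_p:V\to C$ be the tuple of the colourings of $G^1_p,\dots,G^s_p$. Define
$$\Pi_j=\{(\nu,U)\mid p=(\nu,V)\in\Pi,\ U\text{ ambiguous in }G^j_p\}.$$
Every member of a residue has an edge, so $\Pi_j$ is empty when $\mathrm{rank}(\mathcal G^j_\Pi)\le1$. Otherwise $r(\Pi_j)<r(\Pi)$. Indeed, the $j$-th rank drops, and by Lemma 10 the others do not grow.

By induction and (Y2), an expression $f$ of depth at most $\mathrm{depth}(e)+r(\Pi)$ yields $M_q$ for all $q\in\bigcup_j\Pi_j$. If this union is empty, as it is when $r(\Pi)=0$, let $f$ be a single tag.

*Blocks.* Fix $p=(\nu,V)\in\Pi$. Call a word $w$ *light for $p$* if $\mathrm{ev}(w)$ is contained in a set that is ambiguous in some $G^j_p$. Let $A_p$ be the set of light words in $M_p$. It is a union of languages $M_q$ with $q\in\bigcup_j\Pi_j$, so $f$ yields it.

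Let $B_p$ be the set of words over $V$ in $L_\nu(\rho)\cup A_pL_\nu(\rho)$ that are not light for $p$. By (Y1) and (Y2), the expression $g=e\cup f\cdot e$ yields it, say $B_p=L(g\cap Q_p)$. We have $B_p\subseteq M_p$ and
$$M_p=A_p\cup B_p^+\cup B_p^+A_p.\tag{1}$$
To see this, write $w\in M_p$ as $w_1\cdots w_n$ with each $w_i\in L_\nu(\rho)$. If $w$ is light, it lies in $A_p$. Otherwise the shortest prefix $w_1\cdots w_i$ that is not light lies in $B_p$, and we continue with the rest of the word. The reverse inclusion holds because $M_p$ is closed under concatenation.

*Iterating blocks without knowing $p$.* Obtain $g'$ from $g$ by replacing each tag $\kappa$ with $\bigcup_{c\in C}(\kappa,c)$, and letting all filters ignore the colours. A content *follows* $p=(\nu,V)$ if each of its letters $(b,(\kappa,c))$ has $b\in V$ and $c=\chi_p(b)$.

Let $Q^*$ consist of the contents that, for some $q\in\Pi$, follow $q$ and belong to $Q_q$ once the colours are erased. Put $\hat g=(g'\cap Q^*)^+$. This expression does not depend on $p$. Let $D_p$ be the language that $\hat g$ yields when the whole content is required to follow $p$. We claim that
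$$B_p^+\subseteq D_p\subseteq M_p.\tag{2}$$

For the first inclusion, colour the events by $\chi_p$ and take $q=p$ in every round.

For the second, let $w$ be one round of a word in $D_p$. It is accepted through some $q=(\nu',V')\in\Pi$, so $w\in B_q$. Put $U=\mathrm{ev}(w)$. The content of the round follows both $p$ and $q$. Hence $U\subseteq V\cap V'$ and $\chi_p|_U=\chi_q|_U$. Since $w$ is not light for $q$, the set $U$ is ambiguous in no $G^j_q$. So every edge of $G^j_q[U]$ is an edge of $G^j_p$. By $(\ast)$,
$$w\in M_{(\nu',U)}\subseteq M_{(\nu,U)}\subseteq M_p.$$
As $M_p$ is closed under concatenation, (2) follows.

By (1) and (2), $M_p=A_p\cup D_p\cup D_pA_p$. Thus $f\cup\hat g\cup\hat g\cdot f$ yields every $M_p$, and its depth is at most $\mathrm{depth}(e)+r(\Pi)+1$. ∎

**Lemma 12.** *Let $\psi$ be an FO formula in which the body of every iteration has finite $r$. Then one set expression yields $L_\nu(\psi)$ for all $\nu$. Its depth is at most the depth of $\psi$ when each iteration is counted with weight $r+1$.*

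*Proof.* We use structural induction. Atoms are handled by (Y3), and iterations by Lemma 11. For a term, (Y2) gives one expression that yields $L_\mu(\alpha_1)\cdots L_\mu(\alpha_n)$ for every $\mu$. By (Y1), it also yields the union over the admissible $\mu$. Disjunctions are handled by (Y2), and the empty disjunction by (Y3). ∎

### B.3 Proof of Theorem 3

**Upper bound.** If $\mathrm{rank}_I(P)=0$, then $P$ and $L(\iota_{P,I})$ are empty, and depth $0$ suffices. Otherwise the body of the iteration has a single triple, so $r+1=\mathrm{rank}_I(P)$. If this is finite, Lemma 12 gives the required formula.

**Lower bound.** Let $e$ be a set expression of depth $h$ with $L(e)=L(\iota_{P,I})$. We show that $\mathrm{rank}_I(P)\le h$.

A *parse* is a derivation tree of a word of $L(e)$. Each node is labelled by an occurrence of a subexpression. It spans an interval of the tagged word, and it has the content of that interval. We use the following observation.

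> *Insertion.* Let $N$ and $N'$ be nodes of two parses, both labelled by the same $g^+$. Suppose that some consecutive children of $N$ have contents included in the content of $N'$. Then inserting copies of their subtrees between two consecutive children of $N'$ gives a parse.

Indeed, the contents of $N'$ and of its ancestors do not change, so all filters still hold.

In a word $\bar a\,\bar b_1\cdots\bar b_n$, call the factors $\bar b_i\cdots\bar b_j$ *aligned*. The *phase* of a gap between two positions after $\bar a$ is its distance from the end of $\bar a$, modulo $m$.

Let $G$ be a slice, and view its edges as words of length $m$. A subexpression $f$ *reads* $u\in E_G^+$ *for $G$* if there is a parse of a word $\bar a\,\bar b_1\cdots\bar b_n$ with $P[\bar a,V_G]=G$ in which the span of some $f$-node contains an aligned occurrence of $u$. It *covers* $G$ if it reads every $u\in E_G^+$ for $G$.

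Let $\mathcal H_i$ be the family of slices covered by some subexpression of depth at most $i$. The expression $e$ covers every slice, so $\mathcal H_h$ contains all slices. Subexpressions of depth $0$ span intervals of bounded length, so $\mathcal H_0$ consists exactly of the slices without edges. By Lemma 10, it now suffices to colour $\mathcal H_i$, for each $i\ge1$, so that its residue is contained in $\mathcal H_{i-1}$.

*Choosing an iteration.* Let $G\in\mathcal H_i$ have an edge. Let $f_G$ be a minimal subexpression of depth at most $i$ that covers $G$. It is not a tag, and by minimality it is not a filter. It is not a union or a concatenation either: if $f_1$ does not read $u_1$ and $f_2$ does not read $u_2$, then neither $f_1\cup f_2$ nor $f_1\cdot f_2$ reads $u_1u_2$. Hence $f_G=g^+$, where $g$ has depth at most $i-1$.

Consider a nonempty $U\subseteq V_G$ with $G[U]\notin\mathcal H_{i-1}$. Then $g$ does not cover the slice $G[U]$. Fix a word $y_U\in E_{G[U]}^+$ that $g$ does not read for $G[U]$.

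Choose $u_G\in E_G^+$ that contains $y_U\,\bar b\,y_U$ as an aligned factor for every such $U$ and every edge $\bar b$ of $G[U]$. There are only finitely many of these words. Fix a parse, with prefix $\bar a_G$, and a node $N_G$ showing that $f_G$ reads $u_G$ for $G$.

*The colouring.* Let $\Theta_G$ be the set of phases of the gaps that lie after $\bar a_G$ and separate consecutive children of $N_G$. Put
$$\chi_G(b)=\big(f_G,\ \Theta_G,\ \{\kappa\mid(b,\kappa)\text{ is in the content of }N_G\}\big).$$
Give one extra colour to all vertices of slices without edges. The set of colours is finite.

*The residue.* Suppose that $G,G'\in\mathcal H_i$ have the same colours on a nonempty set $U\subseteq V_G\cap V_{G'}$, and that $G[U]\notin\mathcal H_{i-1}$. Then $G$ has an edge. By the colours, $G'$ has one too, $f_G=f_{G'}$, and $\Theta_G=\Theta_{G'}$. We show that every edge $\bar b$ of $G[U]$ is an edge of $G'$.

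Consider the aligned occurrence of $y_U\,\bar b\,y_U$ below $N_G$. Since $P[\bar a_G,U]=G[U]$, no child of $N_G$ contains either copy of $y_U$. So each copy contains a gap between two children. The children between these two gaps span $\bar b$ and use only events of $U$. The colours agree on $U$, so their contents are included in the content of $N_{G'}$.

The phase of the left gap belongs to $\Theta_G=\Theta_{G'}$. Insert these children at a gap of $N_{G'}$ that has the same phase and lies after $\bar a_{G'}$. We obtain a word of $L(e)$ that starts with $\bar a_{G'}$ and contains $\bar b$ as an aligned factor. Hence $P(\bar a_{G'};\bar b)$ holds, and $\bar b\in E_{G'}$.

Thus $U$ can be ambiguous in $G$ only if $G[U]\in\mathcal H_{i-1}$. ∎

### B.4 Proof of Theorem 4

If all ranks are finite, Lemma 12 translates every query. If they are at most one, then $r=0$ for every iteration, so the depth does not grow. Both converses follow from Theorem 3, because each $\iota_{P,I}$ has depth one and improper splits have rank at most one. ∎

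## C Proofs of Section 6

### C.1 Proof of Proposition 5

Suppose that $P$ is a Boolean combination of the stated form. For each slice, choose a tuple $\bar a$ that defines it. Colour a vertex $b$ by the truth values of all the predicates $P''(\bar a,b)$. Two slices with the same colours on $U$ then have the same edges on $U$, so the residue is empty.

Conversely, take a colouring of the slices with empty residue. Choose an ultrafilter on the finite nonempty subsets of $\mathbb E$ that contains $\{V\mid b\in V\}$ for every $b$. Let $c(\bar a,b)$ be the value that $\chi_{P[\bar a,V]}(b)$ takes for almost all $V$.

Suppose that $c(\bar a,b_j)=c(\bar a',b_j)$ for all $j\le m$. Then for some $V$, the colourings of $P[\bar a,V]$ and $P[\bar a',V]$ agree on $\{b_1,\dots,b_m\}\subseteq V$. This set is not ambiguous, so $P(\bar a';\bar b)$ implies $P(\bar a;\bar b)$. Therefore
$$P(\bar x;\bar y)\iff\bigvee_{\bar\gamma\in C^m}\Big(\bigwedge_jc(\bar x,y_j)=\gamma_j\ \wedge\ \exists\bar x'\big(P(\bar x';\bar y)\wedge\bigwedge_jc(\bar x',y_j)=\gamma_j\big)\Big).$$
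The existential subformula depends only on $\bar y$, so this has the required form. ∎

### C.2 Proof of Theorem 6

Fix $m\ge1$ and a nonempty proper subset $T$ of $\{-1,0,1\}$. Write $[-n,n]$ for an interval of integers, and $\Sigma\bar t$ for the sum of the entries of $\bar t$.

An *$n$-grid* in a family of $m$-graphs consists of members $G_s$ for $s\in[-n,n]$ and tuples $\bar b(\bar t)=(b_1(\bar t),\dots,b_m(\bar t))$ for $\bar t\in[-n,n]^m$, such that:

- every $b_j(\bar t)$ is a vertex of every $G_s$;
- $b_j(\bar t)$ does not depend on $t_j$;
- $\bar b(\bar t)$ is an edge of $G_s$ if and only if $\mathrm{sgn}(\Sigma\bar t-s)\in T$.

We use Gallai's theorem [8]: for all $m,\ell,c$ there is $N$ such that every colouring of $[-N,N]^m$ with $c$ colours has a monochromatic subset $\bar t^0+d\cdot[-\ell,\ell]^m$ with $d\ge1$.

**Lemma 13.** *A family that has an $n$-grid for every $n$ has infinite rank.*

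*Proof.* A family with a $1$-grid has an edge. So it suffices to show that every residue again has an $n$-grid for every $n$.

Fix a colouring and $n$. Put $n'=n+2$ and $\ell=mn'$. Take an $mN$-grid with $N$ large, and colour each $\bar t\in[-N,N]^m$ by
$$\big(\chi_{G_{\Sigma\bar t}}(b_j(\bar t))\big)_{j\le m}.$$
Gallai's theorem gives a set $\bar t^0+d\cdot[-\ell,\ell]^m$ of a single colour $(\gamma_1,\dots,\gamma_m)$. The members $G'_s=G_{\Sigma\bar t^0+ds}$ and the tuples $\bar b'(\bar t)=\bar b(\bar t^0+d\bar t)$ form an $n'$-grid. Let $U$ be the set of all its events $b'_j(\bar t)$.

We claim that $\chi_{G'_s}(b'_j(\bar t))=\gamma_j$ for all $s\in[-n',n']$ and $\bar t\in[-n',n']^m$. Replace $t_j$ by $s-\sum_{i\ne j}t_i$, which lies in $[-\ell,\ell]$. This leaves $b'_j$ unchanged and makes the sum equal to $s$, so the claim follows from monochromaticity. Hence all the $G'_s$ have the same colours on $U$.

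Choose signs $\sigma\in T$ and $\sigma'\notin T$. For $|s|\le n$, the tuple $\bar b'(s+\sigma,0,\dots,0)$ is an edge of $G'_s$ but not of $G'_{s+\sigma-\sigma'}$. So $U$ is ambiguous in $G'_s$. The graphs $G'_s[U]$ with $|s|\le n$ give an $n$-grid in the residue. ∎

**Part 1.** Use events of the prescribed types with values
$$a_s=2n+s,\qquad b_1(\bar t)=n+t_2,\qquad b_2(\bar t)=n+t_1.$$
These are natural numbers, and $b_1(\bar t)+b_2(\bar t)-a_s=\Sigma\bar t-s$. So the slices of the $a_s$ on the set of all $b_j(\bar t)$ form an $n$-grid, where $T$ is determined by $\bowtie$. Lemma 13 applies.

**Part 2.** Fix a proper split. Type tests are unary, so for Proposition 5 we may treat each choice of argument types separately. Then $P$ is a subset of some $\mathbb Q^D$, determined by the signs of a finite set $\mathcal A$ of affine functions.

Let $\pi_0$ be the projection onto the attributes of the inner arguments. For $1\le j\le m$, let $\pi_j$ be the projection onto the attributes of the outer arguments and of the $j$-th inner argument.

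A *flat* is a nonempty common zero set of a subset of $\mathcal A$. For each flat $W$ and each $0\le j\le m$, compute finitely many affine functions of $\pi_j(x)$ whose common zero set is $\pi_j^{-1}(\pi_j(W))$. The signs of all these functions divide $\mathbb Q^D$ into finitely many convex *cells*.

Linear programming decides whether membership in $P$ is constant on every cell. If it is, for every choice of types, then $P$ has the form in Proposition 5 with linear components, and the split has rank at most one. We show that otherwise its rank is infinite.

Let $p\in P$ and $q\notin P$ lie in the same cell, and put $v=q-p$. Membership of $p+\lambda v$ in $P$ is constant between finitely many rational values of $\lambda$, and it differs at $0$ and $1$. So there is a rational point $z$ on the segment from $p$ to $q$ at which membership along this line is not locally constant. By convexity, $z$ lies in the same cell.

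Let $W$ be the flat of all functions of $\mathcal A$ that vanish at $z$, and let $W_0=W-z$. Consider $z+w+\lambda v$ for small $w\in W_0$ and small $\lambda$. The functions that do not vanish at $z$ keep their signs. The signs of the others depend only on $\mathrm{sgn}\,\lambda$. Hence there is $T\subseteq\{-1,0,1\}$ such that, for all these points,
$$z+w+\lambda v\in P\iff\mathrm{sgn}\,\lambda\in T.\tag{3}$$
By the choice of $z$, the set $T$ is nonempty and proper.

Each set $\pi_j^{-1}(\pi_j(W))$ is a union of cells and contains $z$. It therefore contains $p$ and $q$, so $\pi_j(v)=\pi_j(w_j)$ for some $w_j\in W_0$. Put $u_j=v-w_j$, so that $\pi_j(u_j)=0$. Given $n$, take a small rational $\varepsilon>0$ and consider the points
$$z+\varepsilon\,(t_1u_1+\dots+t_mu_m-s\,u_0),\qquad s,t_1,\dots,t_m\in[-n,n].$$

Their outer arguments depend only on $s$. Their $j$-th inner argument depends neither on $s$ nor on $t_j$. Each point has the form $z+w+\varepsilon(\Sigma\bar t-s)v$ with $w\in W_0$ small. By (3), it lies in $P$ exactly when $\mathrm{sgn}(\Sigma\bar t-s)\in T$. So the slices of these outer tuples, on the set of all these inner events, form an $n$-grid. Lemma 13 gives infinite rank.

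Running the test on all proper splits decides which case holds for $P$. ∎

### C.3 Proof of Proposition 7

**A predicate that is not binary.** Coulter, Matthews and Timmons [5] construct, for infinitely many $n$, tripartite graphs with $n$ vertices in each part, no $4$-cycle between any two parts, and at least $(1-o(1))n^{5/3}$ triangles. Such graphs have $O(n^{3/2})$ edges [12]. For every $c$ we can therefore choose one, $\Gamma_c$, with $t$ triangles and $e$ edges such that $2^t>c^e\,2^{c^3}$.

Call a set of triangles *$c$-simple* if the edges can be coloured with $c$ colours so that membership of a triangle depends only on its triple of colours. At most $c^e\,2^{c^3}$ sets of triangles of $\Gamma_c$ are $c$-simple. So some set $\Delta_c$ is not.

Let $\Gamma$ be the disjoint union of the graphs $\Gamma_c$, with parts $X,Y,Z$. Identify its vertex set $W$ with a set of events, and let $P=\bigcup_c\Delta_c\subseteq X\times Y\times Z$. If $P$ were a Boolean combination of $s$ binary predicates on $W$, then $\Delta_{2^s}$ would be $2^s$-simple. By Proposition 5, applied with $W$ as the set of events, the family
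$$\mathcal F=\{P[a,V]\mid a\in W,\ V\subseteq W\text{ finite and nonempty}\}$$
of slices with the first argument outer has rank at least two. By Lemma 10, so does $P$.

**Its rank is two.** Splits with a single inner position have rank at most one by Proposition 5. By symmetry, it remains to treat the split with the first argument outer.

For each slice $G$, choose an event $a_G$ that defines it. Colour a vertex $1$ if $a_G\in X$ and the vertex is adjacent to $a_G$ in $\Gamma$, and $0$ otherwise. Let $U$ be ambiguous in $G$, with witness $G'$. Then $G[U]$ has an edge, and both entries of each of its edges have colour $1$ in $G$ and in $G'$. So $a_G$ and $a_{G'}$ lie in $X$, and they are distinct because the slices differ on $U$. They have at most one common neighbour in $Y$ and at most one in $Z$. Hence $G[U]$ has exactly one edge.

A family of graphs with one edge each has rank at most one: colour each vertex by the set of positions at which it occurs in the edge. Thus $\mathrm{rank}(P)=2$.

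**Unbounded depth.** Let $\mathcal G$ be a nonempty family of $2$-graphs whose vertices lie outside $W$. Let $\mathcal G\sqcup\mathcal F$ be the family of all disjoint unions $G\sqcup F$. We claim that
$$\mathrm{rank}(\mathcal G\sqcup\mathcal F)\ge\mathrm{rank}(\mathcal G)+1.\tag{4}$$

Fix a colouring of $\mathcal G\sqcup\mathcal F$ and a member $G\in\mathcal G$. Colour each vertex $v$ of each $F\in\mathcal F$ by the pair
$$\big(\chi_{G\sqcup F}(v),\ \chi_{G\sqcup F}|_{V_G}\big).$$
This uses finitely many colours. Since $\mathrm{rank}(\mathcal F)\ge2$, some set $U$ is ambiguous in some $F$, with a witness $F'$. Then $V_G\cup U$ is ambiguous in $G\sqcup F$, with witness $G\sqcup F'$. So every $G\in\mathcal G$ is an induced subgraph of a member of the residue, and Lemma 10 gives (4).

Finally, let $\mathcal P$ consist of copies $P^1,P^2,\dots$ of $P$ on pairwise disjoint sets of events. Define
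$$R_h(x_1,\dots,x_h;y,z)=\bigvee_{i\le h}P^i(x_i,y,z).$$
Its slices include all disjoint unions of one member from each of $h$ copies of $\mathcal F$. By (4) and Lemma 10, this split has rank at least $h+1$. Its canonical query can be written in $\text{FO-CEL}(\mathcal P)$ with depth one, using a disjunction inside the iteration. By Theorem 3, every equivalent SO-CEL formula has depth greater than $h$. ∎
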